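# Small-feedback Control of Long-time Averages: A Sum-of-squares Design that is First-order Optimal under Hyperbolicity and a Gradient Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper makes two contributions to the small-feedback control of polynomial systems on a compact trapping set. The first is a convex sum-of-squares certificate in which the auxiliary function is composed with a tunable change of coordinates. It contains the theorem of Huang and Chernyshenko and removes the loss factor $\kappa<1$ from it. If nearly optimal auxiliary functions can be chosen with uniformly bounded gradients, it certifies a reduction from the true worst-case average cost $C_*$, even when no polynomial auxiliary function is exact. The second contribution is a matching lower bound. If, in addition, the maximizing invariant measures are carried by a hyperbolic set, the least worst-case cost over all continuous controllers of amplitude $\epsilon$, static or dynamic, is $C_*+\Gamma_*\epsilon+o(\epsilon)$ with an explicit $\Gamma_*$. Given the gradient bound and shrinking enclosures of $C_*$, a hierarchy of semidefinite programs yields polynomial feedback laws whose certified coefficients tend to $\Gamma_*$. Both assumptions hold for Axiom A systems with the no-cycle property. Examples show that the optimality of the design can fail without either assumption, and that the remainder need not be $O(\epsilon^{1+a})$ for any $a>0$.

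**Keywords:** Sum of squares; Long-time average; Small feedback; Maximizing measures; Shadowing

## 1. Introduction

When an actuator is too weak or too costly to stabilize a system, it may still lower a long-time average such as drag or fluctuation energy. One then wants to know how large a reduction a given amplitude allows, and how to compute a feedback law that delivers it.

Chernyshenko et al. [3] proposed to bound time averages by auxiliary functions, found through sum-of-squares (SOS) programming, and to choose the control that minimizes the bound. For a fixed system on a compact trapping set these bounds are arbitrarily sharp [4], and the corresponding semidefinite programs (SDPs) converge [5, 6]. The joint search for a controller and an auxiliary function is not convex, however. It was treated iteratively in [7].

Huang and Chernyshenko [1] restored convexity by expanding in the control amplitude $\epsilon$. One SDP gives a bound $C_0$ for the uncontrolled system, and a second gives a feedback $u_1$ and a number $C_1$. Their main result [1, Theorem 2] assumes that $C_1<0$ and that the closed-loop trajectories are bounded. It states that, for each $\kappa\in(0,1)$ and small $\epsilon$, the cost under $u=\epsilon u_1$ is at most $C_0+\kappa\epsilon C_1$. The same statement for expensive control is [2, Theorem 1]. These are the closest results known to us.

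They leave two questions open. The first is whether the cost itself decreases. If $C_0$ exceeds the true worst-case cost $C_*$, then so does $C_0+\kappa\epsilon C_1$ for small $\epsilon$, and already for the van der Pol oscillator no polynomial gives $C_0=C_*$ (Remark 1). The second is how $C_1$ compares with what other controllers can do.

We address both questions in three steps.

- Theorem 1 gives the bound $C_0+\epsilon C_1+O(\epsilon^2)$ from a more general certificate, which is still convex.
- Theorem 2 assumes a gradient bound (H1) on nearly optimal auxiliary functions. Then $C_0$ can be replaced by $C_*$, and the limit of the resulting SDPs is identified. It is negative unless the control has no first-order effect along some maximizing measure and costate.
- Theorem 3 assumes that the maximizing measures are carried by a hyperbolic set (H2), which may be chaotic. It gives a lower bound for all continuous controllers. Under both assumptions this bound matches the limit of the SDPs to first order.

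Several tools are borrowed. Absorbing a perturbation into changes of coordinates and time is classical in structural stability and underlies shadowing-based sensitivity analysis [8]. The costate in Theorem 3 is the adjoint shadowing direction of Ni [9]; for periodic orbits see Lasagna [10]. The fixed-point argument for the lower bound follows the pattern of inverse shadowing [11], and the minimax argument extends that of [4]. The persistence of periodic maximizing measures under perturbations of the dynamics is studied in [12]. To our knowledge, the certificate, its dual characterization and the first-order optimality theorem are new.

Section 2 collects known facts and Section 3 states the problem. Section 4 contains the design and the theorems. Section 5 treats a cylinder wake model and three counterexamples, and Section 6 concludes.

## 2. Background

### 2.1. SOS certificates on a compact set

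Let $h$ be a polynomial such that $\mathcal D=\{x\in\mathbb R^n: h(x)\ge0\}$ is nonempty and lies in a ball $|x|\le R$. With extra variables $y\in\mathbb R^n$ and $w\in\mathbb R^m$, put
$$\hat{\mathcal D}=\mathcal D\times\{|y|\le1\}\times\{|w|\le1\}.$$
Let $Q_d$ be the convex cone of polynomials
$$\sigma_0+\sigma_1h+\sigma_2(R^2-|x|^2)+\sigma_3(1-|y|^2)+\sigma_4(1-|w|^2),$$
where the $\sigma_i(x,y,w)$ are SOS of degree at most $2d$. Its members are non-negative on $\hat{\mathcal D}$, and membership is an SDP constraint.

**Lemma 1** (Putinar [13]). *A polynomial that is strictly positive on $\hat{\mathcal D}$ belongs to $Q_d$ for all large $d$.*

### 2.2. Long-time averages of uncontrolled systems

Let $f$ be a polynomial vector field with flow $\phi_t$ and Jacobian $A=\partial_xf$. We assume that $\mathcal D$ is a trapping set:
$$f\cdot\nabla h>0\quad\text{on }\{h=0\}.\tag{1}$$
For a polynomial $\Phi_0$, define
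$$C_*=\sup_{x\in\mathcal D}\ \limsup_{T\to\infty}\frac1T\int_0^T\Phi_0(\phi_tx)\,dt .$$
All measures below are Borel probability measures.

**Lemma 2** (see [4, 5]). *A measure $\mu$ on $\mathcal D$ is invariant if and only if $\int f\cdot\nabla V\,d\mu=0$ for all polynomials $V$. Moreover,*
$$C_*=\max_{\mu\ \mathrm{invariant}}\int\Phi_0\,d\mu=\inf_{V\ \mathrm{polynomial}}\ \max_{\mathcal D}\,(f\cdot\nabla V+\Phi_0).$$

Let $\mathcal M_*$ be the compact convex set of maximizing measures. The closure $\Lambda$ of the union of their supports is called the Mather set. It is compact and invariant in both time directions.

We also need the following case of Fan's minimax theorem.

**Lemma 3** ([14]). *Let $K$ be a compact metric space and $\Theta$ a convex set. Let $H_\theta\in C(K)$ be pointwise convex in $\theta\in\Theta$. Then*
$$\inf_\theta\max_KH_\theta=\max_\nu\inf_\theta\int H_\theta\,d\nu,$$
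*where $\nu$ ranges over the measures on $K$.*

## 3. Problem Formulation

The controlled system and its running cost are
$$\dot x=f(x)+g(x)u,\qquad \Phi_\epsilon(x,u)=\Phi(x,u)+\epsilon^{-1}u^T\Psi(x)u,\tag{2}$$
where $u\in\mathbb R^m$, the data are polynomial, and $\Psi$ is symmetric and positive semidefinite on $\mathcal D$. The setting of [1] is $\Psi=0$, and the term in $\Psi$ covers the expensive control of [2]. Write $\Phi_0=\Phi(x,0)$ and $\Phi_u=\nabla_u\Phi(x,0)$.

A *continuous controller* is a map $\mathcal U$ from continuous paths $x:[0,\infty)\to\mathcal D$ to bounded measurable inputs. It is required to be continuous from the topology of locally uniform convergence to $L^1_{\rm loc}$. Continuous state feedback is included, as are its time-varying, delayed and sampled-data versions and dynamic compensators with Lipschitz data.

A closed-loop trajectory is a path in $\mathcal D$ that solves (2) with $u=\mathcal U[x]$. Its cost is
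$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi_\epsilon(x,u)\,dt .$$
Let $J_\epsilon(\mathcal U)$ be the supremum of $\bar\Phi$ over closed-loop trajectories. This worst-case cost is the quantity that auxiliary functions bound. We study
$$J^*(\epsilon)=\inf\{J_\epsilon(\mathcal U):\ \mathcal U\text{ continuous},\ |\mathcal U[x](t)|\le\epsilon\text{ for all }x,t\}.$$

By (1), there is $c>0$ such that $\dot h\ge c$ on $\{0\le h\le c\}$ for all sufficiently small inputs. Under such inputs, every trajectory starting in $\mathcal D$ enters the compact set $\mathcal D'=\{h\ge c\}\subset\operatorname{int}\mathcal D$ by time 1 and stays there. In particular, $\Lambda\subset\mathcal D'$.

Let $V_0$ be a polynomial, $L\ge0$ and $C_0\in\mathbb R$. We call the triple $(V_0,L,C_0)$ *valid* if for every $\delta>0$ there is $V\in C^1(\mathbb R^n)$ with
$$f\cdot\nabla V+\Phi_0\le C_0+\delta,\qquad|\nabla V-\nabla V_0|\le L\qquad\text{on }\mathcal D.\tag{3}$$
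Every SOS bound gives a valid triple with $L=0$. The following assumptions are used only where stated.

**(H1)** The triple $(V_0,L,C_*)$ is valid for some $V_0$ and $L$. Equivalently, the infimum in Lemma 2 is approached with uniformly bounded gradients.

**(H2)** The set $\Lambda$ is the union of finitely many hyperbolic equilibria and a compact hyperbolic set without equilibria. Either part may be empty.

On the second part, hyperbolicity means a continuous invariant splitting $\mathbb R^n=E^s\oplus\mathbb Rf\oplus E^u$ in which the linearized flow contracts $E^s$ forward in time and $E^u$ backward in time, at a uniform exponential rate. No hyperbolicity is required away from $\Lambda$.

**Remark 1.** (H1) is weaker than the existence of an exact polynomial auxiliary function. Take the van der Pol oscillator with $\Phi_0=|x|^2$. For an exact polynomial $V_0$, the polynomial $f\cdot\nabla V_0+\Phi_0-C_*$ would vanish on the limit cycle. That cycle lies on no algebraic curve [15], so the polynomial would vanish identically, which is false at the origin. Nevertheless, (H1) holds for Morse–Smale systems such as this one, by Proposition 1 below.

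## 4. Optimization of the long-time average cost by small feedback

### 4.1. The certificate

The ansatz of [1] is $V_0+\epsilon V_1$. We use instead
$$W(x)=V\big(x+\epsilon\xi(x)\big)+\epsilon V_1(x),\tag{4}$$
with $V$ from (3). The function $V$ need not be computed, and none of its second derivatives will appear.

The tunable variables are $\theta=(u_1,\xi,\tau,V_1,s)$. Here $u_1$ and $\xi$ are polynomial vectors in $\mathbb R^m$ and $\mathbb R^n$, $\tau$ and $V_1$ are scalar polynomials, and $s\in\mathbb R$. Put
$$e=gu_1+(\partial_x\xi)f-A\xi-\tau f .$$
This is the part of the forcing $gu_1$ that is not absorbed by the change of coordinates $\xi$ and the change of time $\tau$. Define
$$H_\theta(x,p)=p\cdot e+\Phi_u\cdot u_1+u_1^T\Psi u_1-\xi\cdot\nabla\Phi_0+(s-\tau)(\Phi_0-C_0)+f\cdot\nabla V_1\tag{5}$$
on the compact set
$$K=\{(x,p):x\in\mathcal D,\ |p-\nabla V_0(x)|\le L\}.$$
The function $H_\theta$ is convex in $\theta$ and affine in $p$.

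**Theorem 1.** *Let $(V_0,L,C_0)$ be valid and let $H_\theta\le C_1$ on $K$. Then there are $M,\epsilon_0>0$ such that*
$$J_\epsilon(\epsilon u_1)\le C_0+\epsilon C_1+M\epsilon^2,\qquad0<\epsilon\le\epsilon_0 .$$
*Without condition (1), the same bound holds for the cost of all closed-loop trajectories that eventually remain in a fixed compact set $\mathcal D'\subset\operatorname{int}\mathcal D$.*

*Proof.* Fix $\delta>0$ and take $V$ from (3). For $x\in\mathcal D'$ put $\tilde x=x+\epsilon\xi(x)$ and $f_\epsilon=f+\epsilon gu_1$. For small $\epsilon$ we have $\tilde x\in\mathcal D$ and $0\le1+\epsilon\tau\le2$. Functions written without an argument are evaluated at $x$. The $O(\epsilon^2)$ terms below are uniform in $x$ and $\delta$, because $|\nabla V|\le L+\max_{\mathcal D}|\nabla V_0|$ on $\mathcal D$.

Taylor's formula gives
$$(I+\epsilon\,\partial_x\xi)f_\epsilon=(1+\epsilon\tau)f(\tilde x)+\epsilon e+O(\epsilon^2).$$
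Let $p=\nabla V_0(x)+\nabla V(\tilde x)-\nabla V_0(\tilde x)$. Then $(x,p)\in K$ and $\nabla V(\tilde x)=p+O(\epsilon)$. Applying the chain rule to (4), and using (3) at $\tilde x$, we obtain
$$\begin{aligned}f_\epsilon\cdot\nabla W&\le(1+\epsilon\tau)\big(C_0+\delta-\Phi_0(\tilde x)\big)+\epsilon\,p\cdot e+\epsilon f\cdot\nabla V_1+O(\epsilon^2)\\&\le C_0-\Phi_0+2\delta+\epsilon\big[p\cdot e-\xi\cdot\nabla\Phi_0-\tau(\Phi_0-C_0)+f\cdot\nabla V_1\big]+O(\epsilon^2).\end{aligned}$$
For the cost we have
$$(1+\epsilon s)\big(\Phi_\epsilon(x,\epsilon u_1)-C_0\big)=\Phi_0-C_0+\epsilon\big[s(\Phi_0-C_0)+\Phi_u\cdot u_1+u_1^T\Psi u_1\big]+O(\epsilon^2).$$
Adding the two relations gives
$$f_\epsilon\cdot\nabla W+(1+\epsilon s)(\Phi_\epsilon-C_0)\le2\delta+\epsilon H_\theta(x,p)+O(\epsilon^2)\le2\delta+\epsilon C_1+O(\epsilon^2).$$

Since $W$ is bounded on $\mathcal D'$, the first term has zero time average along any trajectory that eventually remains there. Averaging and then letting $\delta\to0$ yields $(1+\epsilon s)(\bar\Phi-C_0)\le\epsilon C_1+O(\epsilon^2)$. Division by $1+\epsilon s$ finishes the proof. ∎

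**Remark 2.** Theorem 1 contains [1, Theorem 2] and [2, Theorem 1]. Their certificates give $F_0\le0$ and $F_1\le S_0F_0$ on $\mathbb R^n$ for some polynomial $S_0$, where
$$F_0=f\cdot\nabla V_0+\Phi_0-C_0,\qquad F_1=f\cdot\nabla V_1+(g^T\nabla V_0+\Phi_u)\cdot u_1+u_1^T\Psi u_1-C_1 .$$
Let $\mathcal D$ be a ball whose interior contains the compact set confining the trajectories. Take $L=0$, $\xi=0$, $\tau=0$ and $s=\max_{\mathcal D}|S_0|$, and replace $V_1$ by $V_1+sV_0$. Then
$$H_\theta-C_1=F_1+sF_0\le(S_0+s)F_0\le0 .$$
Thus, under the original hypotheses, the loss $(1-\kappa)\epsilon|C_1|$ is replaced by $M\epsilon^2$.

### 4.2. Design of the controller

As in [2], the term quadratic in $u_1$ is removed by means of an extra variable. The polynomial
$$\hat H_\theta(x,y,w;C_0)=H_\theta(x,\nabla V_0+Ly)-(u_1-w)^T\Psi(u_1-w)$$
is affine in $\theta$.

---

**The design at degree $d$**

**(s0)** Take $V_0$ and $L$ as in (H1), and numbers $C_d^-\le C_*\le C_d^+$.

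**(s1)** Over $C_1$ and all $\theta$ of degree at most $d$, solve the SDP
$$O_d:\qquad\min C_1\quad\text{s.t.}\quad 1-w\cdot u_1\in Q_d,\qquad C_1-\hat H_\theta(\cdot\,;C_d^\pm)\in Q_d ,$$
where the last constraint is imposed for both signs. Denote the infimum by $\Gamma_d$.

**(s2)** Apply $u=\epsilon u_1$.

---

To describe the limit of $\Gamma_d$, call $(\mu,p)$ a *costate pair* if $\mu\in\mathcal M_*$ and $p:\mathcal D\to\mathbb R^n$ is a Borel function such that
$$|p-\nabla V_0|\le L\quad\text{and}\quad p\cdot f+\Phi_0=C_*\qquad\mu\text{-a.e.},\tag{6}$$
$$\int\Big[p\cdot\big((\partial_x\xi)f-A\xi\big)-\xi\cdot\nabla\Phi_0\Big]d\mu=0\quad\text{for all polynomial }\xi.\tag{7}$$
Condition (7) is the weak form of the adjoint equation $\dot p=-A^Tp-\nabla\Phi_0$. Put
$$\psi(x,p)=\min_{|w|\le1}\big[(g^Tp+\Phi_u)\cdot w+w^T\Psi w\big].\tag{8}$$
Then $\psi\le0$, with equality exactly when $g^Tp+\Phi_u=0$. If $\Psi=0$, then $\psi=-|g^Tp+\Phi_u|$.

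**Theorem 2.** *Assume (H1), and let $C_d^+-C_d^-\to0$.*

*(a) Every feasible point of $O_d$ satisfies $|u_1|\le1$ on $\mathcal D$ and $J_\epsilon(\epsilon u_1)\le C_*+\epsilon C_1+O(\epsilon^2)$.*

*(b) Costate pairs exist, and*
$$\lim_{d\to\infty}\Gamma_d=\Gamma:=\max_{(\mu,p)}\int\psi\big(x,p(x)\big)\,d\mu .$$

*Consequently, unless some costate pair has $g^Tp+\Phi_u=0$ $\mu$-a.e., the design at high degree strictly lowers the true worst-case cost for all small $\epsilon$.*

*Proof.* Throughout, $H_\theta$ is taken with $C_0=C_*$.

(a) The first constraint gives $|u_1|\le1$. Since $\hat H_\theta$ is affine in $C_0$, the other two give $\hat H_\theta(\cdot\,;C_*)\le C_1$ on $\hat{\mathcal D}$. Setting $w=u_1(x)$ shows that $H_\theta\le C_1$ on $K$, and Theorem 1 applies.

(b) Let $\Theta$ be the convex set of all $\theta$, of any degree, with $|u_1|\le1$ on $\mathcal D$. Put $\hat\Gamma=\inf_\Theta\max_KH_\theta$.

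We first check that $\hat\Gamma$ is finite. The choice $\theta=0$ gives $\hat\Gamma\le0$. If $u_1=0$, Theorem 1 reads $C_*\le C_*+\epsilon\max_KH_\theta+O(\epsilon^2)$, so $\max_KH_\theta\ge0$. The terms of (5) that contain $u_1$ are bounded uniformly over $\Theta$. Hence $\hat\Gamma>-\infty$.

By Lemma 3,
$$\hat\Gamma=\max_\nu\inf_\Theta\int H_\theta\,d\nu .$$
Fix $\nu$. Let $\mu$ be its marginal on $\mathcal D$, and let $p(x)$ be the conditional mean of $p$ given $x$. Then $|p(x)-\nabla V_0(x)|\le L$ $\mu$-a.e., and $\int H_\theta\,d\nu=\int H_\theta(x,p(x))\,d\mu$.

This integral is a function of $u_1$ plus linear functions of $V_1$, $s$, $\tau$ and $\xi$. Its infimum is $-\infty$ unless all four linear functions vanish. Their vanishing says, respectively, that

- $\mu$ is invariant, by Lemma 2;
- $\int\Phi_0\,d\mu=C_*$;
- $p\cdot f+\Phi_0=C_*$ $\mu$-a.e., by density of polynomials;
- (7) holds.

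So the infimum is finite exactly when $(\mu,p)$ is a costate pair, and it then equals
$$\inf_{u_1}\int\big[(g^Tp+\Phi_u)\cdot u_1+u_1^T\Psi u_1\big]d\mu=\int\psi(x,p(x))\,d\mu .$$
For this equality, take a Borel minimizer in (8) and approximate it in $L^1(\mu)$ by a continuous map into the unit ball. Shrink that map slightly and approximate it uniformly by a polynomial.

Every costate pair arises from some $\nu$, namely the image of $\mu$ under $x\mapsto(x,p(x))$. Since $\hat\Gamma$ is finite, pairs exist, the maximum defining $\Gamma$ is attained, and $\hat\Gamma=\Gamma$.

The proof of (a) now gives $\Gamma_d\ge\Gamma$. Conversely, let $\eta>0$ and choose $\theta\in\Theta$ with $\max_KH_\theta<\Gamma+\eta$. After shrinking $u_1$ slightly, we may assume that $|u_1|<1$ on $\mathcal D$. Because $\Psi$ is positive semidefinite, the polynomials
$$1-w\cdot u_1,\qquad\Gamma+\eta-\hat H_\theta(\cdot\,;C_*\pm a)$$
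are strictly positive on $\hat{\mathcal D}$ for some small $a>0$. By Lemma 1 they lie in $Q_d$ for all large $d$. By convexity, so does $\Gamma+\eta-\hat H_\theta(\cdot\,;C)$ for every $C$ with $|C-C_*|\le a$. Hence $\Gamma_d\le\Gamma+\eta$ for all large $d$.

The final assertion follows from (a), (b) and the sign of $\psi$. ∎

**Remark 3.** Upper bounds $C_d^+\to C_*$ are supplied by the SDPs of [5, 6], and any known trajectory supplies a lower bound. One can also work without lower bounds. Impose the constraint at $C_d^+$ only, and add $k\pm(s-\tau)\in Q_d$ for a constant $k$. Then (a) holds with $C_1+k(C_d^+-C_*)$ in place of $C_1$. The proof above shows that the values approach $\Gamma$ when first $d\to\infty$ and then $k\to\infty$.

### 4.3. Optimality among all continuous controllers

Assume (H2). Define a continuous vector field $\zeta$ on $\Lambda$ as follows. At equilibria $\zeta=0$. Elsewhere $\zeta\cdot f=1$ and $\zeta\perp E^s\oplus E^u$. Put
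$$B=A-f\zeta^T,\qquad b=\nabla\Phi_0-(\Phi_0-C_*)\zeta .$$

Let $X(t,x)$ be the fundamental matrix of $\dot v=B(\phi_tx)v$ with $X(0,x)=I$. It agrees with the linearized flow on $E^s\oplus E^u$, and $X(t,x)f(x)=e^{-t}f(\phi_tx)$. Let $P(x)$ be the projection onto $E^s\oplus\mathbb Rf$ along $E^u$, and set
$$G(t,x)=\begin{cases}X(t,x)P(x),&t\ge0,\\-X(t,x)\big(I-P(x)\big),&t<0.\end{cases}$$
There are $k_0,\lambda>0$ with $\|G(t,x)\|\le k_0e^{-\lambda|t|}$ on $\Lambda$. For an orbit $z$ in $\Lambda$ and a bounded measurable $N$, differentiation shows that
$$v(t)=\int_{\mathbb R}G\big(t-r,z(r)\big)N(r)\,dr\quad\text{solves}\quad\dot v=B(z)v+N.\tag{9}$$

**Lemma 4.** *Assume (H2). There is a unique continuous $p_*:\Lambda\to\mathbb R^n$ that satisfies, along orbits,*
$$\dot p_*=-A^Tp_*-\nabla\Phi_0,\qquad p_*\cdot f+\Phi_0=C_* .\tag{10}$$
*It also satisfies $\dot p_*=-B^Tp_*-b$. Every costate pair $(\mu,p)$ has $p=p_*$ $\mu$-a.e.*

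The first assertion is a version of the adjoint shadowing result of [9]. We include its short proof.

*Proof.* The function
$$p_*(x)=\int_{\mathbb R}G(t,x)^Tb(\phi_tx)\,dt$$
is continuous, and differentiation along an orbit gives $\dot p_*=-B^Tp_*-b$. It follows that $\chi=p_*\cdot f+\Phi_0-C_*$ satisfies $\dot\chi=(\zeta\cdot f)\chi$. On a non-constant orbit this reads $\dot\chi=\chi$, and boundedness forces $\chi=0$. An equilibrium in $\Lambda$ is isolated in $\Lambda$, so it is an atom of a maximizing measure. Hence $\Phi_0=C_*$ there, and again $\chi=0$. Since $-B^Tp_*-b=-A^Tp_*-\nabla\Phi_0+\chi\zeta$, we obtain (10).

The difference $q$ of two continuous solutions of (10) is a bounded solution of $\dot q=-B^Tq$. Its product with any solution of $\dot v=Bv$ is constant. Those solutions are spanned by ones that decay in one of the two time directions, so $q=0$.

Now let $(\mu,p)$ be a costate pair and put $q=p-p_*$. The function $p_*$ satisfies (7), because the derivative of $p_*\cdot\xi$ along the flow has zero $\mu$-mean. Also $q\cdot f=0$ $\mu$-a.e. Therefore
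$$\int q\cdot(\dot\xi-B\xi)\,d\mu=0,\qquad\dot\xi=(\partial_x\xi)f,\tag{11}$$
for all polynomial $\xi$. By approximation, (11) holds for all $\xi$ of class $C^1$ near $\Lambda$.

Let $N$ be any continuous vector field on $\Lambda$. By (9), the continuous function $v(x)=\int_{\mathbb R} G(-r,\phi_rx)N(\phi_rx)\,dr$ satisfies $\dot v=Bv+N$. For $a>0$ choose a polynomial $\tilde v$ within $a^2$ of $v$ on $\Lambda$, and set
$$\xi_a=\frac1a\int_0^a\tilde v\circ\phi_t\,dt .$$
This function is smooth near $\Lambda$. As $a\to0$, we have $\xi_a\to v$ and $\dot\xi_a=(\tilde v\circ\phi_a-\tilde v)/a\to\dot v$ uniformly on $\Lambda$. So (11) gives $\int q\cdot N\,d\mu=0$. As $N$ is arbitrary, $q=0$ $\mu$-a.e. ∎

Define
$$\Gamma_*=\max_{\mu\in\mathcal M_*}\int\psi\big(x,p_*(x)\big)\,d\mu .$$
In the setting of [1], where $\Psi=0$, this is
$$\Gamma_*=-\min_{\mu\in\mathcal M_*}\int|g^Tp_*+\Phi_u|\,d\mu .$$

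**Theorem 3.** *Assume (H2).*

*(a) There are $M,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every continuous controller of amplitude at most $\epsilon$ has a closed-loop trajectory with*
$$\bar\Phi\ge C_*+\Gamma_*\epsilon-M\epsilon^2 .$$

*(b) If (H1) also holds, then*
$$J^*(\epsilon)=C_*+\Gamma_*\epsilon+o(\epsilon).\tag{12}$$
*Moreover, $\Gamma_d\to\Gamma_*$ for every choice of $V_0,L$ in (H1) and all enclosures with $C_d^+-C_d^-\to0$. Thus the polynomial feedback laws given by $O_d$ approach the best first-order coefficient among all continuous controllers.*

*Proof.* (a) The measures attaining $\Gamma_*$ form a nonempty compact face of the set of invariant measures, so one of them is ergodic. By Birkhoff's theorem there is an orbit $z(r)$, $r\ge0$, in $\Lambda$ along which $\Phi_0$ has average $C_*$ and $\psi(\cdot,p_*)$ has average $\Gamma_*$. Fix a continuous controller $\mathcal U$ of amplitude at most $\epsilon$. We construct a closed-loop trajectory near $z$. No constant below depends on $\mathcal U$.

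Put $k_1=2k_0/\lambda$ and $k_2=1+\max_{\mathcal D}\|g\|$. Let $\mathcal V$ be the set of continuous $v:[0,\infty)\to\mathbb R^n$ with $|v|\le k_1k_2\epsilon$. It is convex, and closed under locally uniform convergence. For $v\in\mathcal V$ define a time change, a path and an input by
$$t(r)=\int_0^r\big(1-\zeta(z)\cdot v\big)\,dr',\qquad x(t(r))=z(r)+v(r),\qquad u(r)=\mathcal U[x](t(r)).$$
For small $\epsilon$ these are well defined, since $1/2\le t'\le3/2$ and $z+v\in\mathcal D$. Set
$$N=t'\,\big[f(z+v)+g(z+v)u\big]-f(z)-B(z)v .$$
By Taylor's formula and the definition of $B$,
$$N=g(z)u+O(\epsilon^2).\tag{13}$$
Hence $|N|\le k_2\epsilon$ for small $\epsilon$, and
$$(\mathcal Tv)(r)=\int_0^\infty G\big(r-r',z(r')\big)N(r')\,dr'$$
defines a map $\mathcal T:\mathcal V\to\mathcal V$. By (9), the functions $\mathcal Tv$ are uniformly Lipschitz, so $\mathcal T(\mathcal V)$ is relatively compact.

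The map $\mathcal T$ is continuous. Indeed, let $v_j\to v$ locally uniformly. Then the time changes $t_j$, their inverses and the paths $x_j$ converge locally uniformly, so $\mathcal U[x_j]\to\mathcal U[x]$ in $L^1_{\rm loc}$. The time changes are uniformly bi-Lipschitz. Approximating $\mathcal U[x]$ in $L^1_{\rm loc}$ by continuous functions therefore shows that $\mathcal U[x_j]\circ t_j\to\mathcal U[x]\circ t$ in $L^1_{\rm loc}$. Thus the functions $N_j$ are uniformly bounded and converge to $N$ in $L^1_{\rm loc}$. The exponential decay of $G$ then gives $\mathcal Tv_j\to\mathcal Tv$ locally uniformly.

By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point $v$. By (9) it satisfies $v'=Bv+N$, that is,
$$(z+v)'=t'\,\big[f(z+v)+g(z+v)u\big].$$
Hence $x$ is a closed-loop trajectory.

It remains to estimate its cost. With all coefficients evaluated at $z(r)$,
$$t'\,\big[\Phi_\epsilon(z+v,u)-C_*\big]=\Phi_0-C_*+b\cdot v+\Phi_u\cdot u+\epsilon^{-1}u^T\Psi u+O(\epsilon^2).$$
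Lemma 4 and (13) give
$$(p_*\cdot v)'=-b\cdot v+p_*\cdot N=-b\cdot v+p_*\cdot gu+O(\epsilon^2).$$
We eliminate $b\cdot v$ and use (8) with $w=u/\epsilon$ to get
$$t'\,\big[\Phi_\epsilon(z+v,u)-C_*\big]\ge\Phi_0-C_*-(p_*\cdot v)'+\epsilon\,\psi(z,p_*)-O(\epsilon^2).$$
Since $p_*\cdot v$ is bounded, integration and the choice of $z$ yield
$$\liminf_{r\to\infty}\frac1r\int_0^{t(r)}(\Phi_\epsilon-C_*)\,dt\ge\epsilon\Gamma_*-O(\epsilon^2).$$
As $r/t(r)=1+O(\epsilon)$ uniformly in $r$, part (a) follows.

(b) By Lemma 4, $\Gamma\le\Gamma_*$. By part (a) and Theorem 2,
$$\Gamma_*\le\liminf_{\epsilon\to0}\frac{J^*(\epsilon)-C_*}{\epsilon}\le\limsup_{\epsilon\to0}\frac{J^*(\epsilon)-C_*}{\epsilon}\le\lim_{d\to\infty}\Gamma_d=\Gamma .$$
All these quantities are therefore equal. ∎

**Remark 4.** Continuity of the controller is needed in (a). For $\dot x=x-x^3+u$ on $[-2,2]$, with $\Phi=(1-x^2)^2$ and $\Psi=0$, the origin gives $C_*=1$. The relay $u=\epsilon$ for $x\ge0$, $u=-\epsilon$ for $x<0$ removes this equilibrium and has cost $O(\epsilon^2)$.

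### 4.4. Systems that satisfy both assumptions

The hypothesis of the next proposition is the Lyapunov-function form of Axiom A with the no-cycle property. It includes Morse–Smale systems and allows chaotic basic sets. The proposition is a routine consequence of a theorem of Su and Thieullen [16, Theorem 1.3], which we use in the following form.

*Let $\Lambda'$ be a compact, connected, locally maximal hyperbolic set without equilibria. On some neighbourhood of $\Lambda'$ there is a Lipschitz function $W$, differentiable along the flow, such that $\dot W+\Phi_0$ is at most the largest time average of $\Phi_0$ on $\Lambda'$.*

The conventions of [16] require dimension at least three, a nonzero unstable bundle, and a complete vector field without zeros. They are met by appending the equations $\dot y_1=y_1$, $\dot y_2=-y_2$, restricting to a small neighbourhood of $\Lambda'\times\{0\}$, and slowing the field near its boundary. One then sets $y=0$.

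**Proposition 1.** *Let $\Lambda_1,\dots,\Lambda_j\subset\mathcal D$ be disjoint, each being a hyperbolic equilibrium or a set $\Lambda'$ as above. Suppose that some $\ell\in C^1(\mathbb R^n)$ has $f\cdot\nabla\ell\le0$ on $\mathcal D$, with strict inequality outside $\bigcup\Lambda_i$. Then (H1) and (H2) hold for every polynomial cost.*

*Proof.* An invariant measure has $\int f\cdot\nabla\ell\,d\mu=0$, so it is supported in $\bigcup\Lambda_i$. This gives (H2).

Near each $\Lambda_i$ there is a Lipschitz $W_i$ with $\dot W_i+\Phi_0\le C_*$. For a set without equilibria this is the cited theorem. At an equilibrium, taken to be the origin, use $W_i=p\cdot x+k\,x^TZx$ with $k$ large. Here $A^Tp=-\nabla\Phi_0(0)$, and $Z$ is a symmetric matrix with $A^TZ+ZA$ negative definite, which exists by hyperbolicity.

Using cutoffs, form a Lipschitz function $W$ with compact support in $\operatorname{int}\mathcal D$ that equals $W_i$ on an open neighbourhood of each $\Lambda_i$. On the rest of $\mathcal D$, the function $f\cdot\nabla\ell$ is bounded above by a negative constant. So, for large $k'$,
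$$f\cdot\nabla W\le C_*-\Phi_0-k'f\cdot\nabla\ell$$
at every point of $\mathcal D$ where $W$ is differentiable.

Let $W^a$ be a mollification of $W$ at a small scale $a$. Then $|\nabla W^a|\le\operatorname{Lip}W$, and $W^a=W=0$ near $\partial\mathcal D$. Both $f$ and the right-hand side above are uniformly continuous on $\mathcal D$, so $W^a$ satisfies the same inequality with an error tending uniformly to zero. The functions $V=W^a+k'\ell$ verify (H1) with $V_0=0$. ∎

## 5. Illustrative examples

In this section $\Psi=0$.

### 5.1. The cylinder wake model

The model used in [1] has state $(a_1,a_2,a_3)$, input vector $g=(-0.15402,\,0.046387,\,0)^T$ and cost $\Phi=\frac12|a|^2+u^2$. With $E=a_1^2+a_2^2$, its uncontrolled equations are
$$\dot E=2E(\sigma_r-\beta a_3),\qquad\dot a_3=\alpha E-\sigma_3a_3,$$
together with a rotation of $(a_1,a_2)$ at angular speed $0.9232-0.03504a_3$. The parameters are $\sigma_r=0.05439$, $\sigma_3=0.05347$, $\alpha=0.02095$ and $\beta=0.02116$.

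There is a limit cycle at $a_3=z_*=\sigma_r/\beta$, $E=E_*=\sigma_3z_*/\alpha$. It is hyperbolic, since the Jacobian of the $(E,a_3)$ system there has negative trace and positive determinant. Put
$$k=\frac1{2\sigma_3}+\frac1{4\alpha z_*},\qquad V_0=\frac{\alpha k}{\beta}E+k(a_3-z_*)^2-\frac{a_3}{2\alpha}.$$
Direct substitution gives
$$f\cdot\nabla V_0+\Phi_0-\tfrac12(E_*+z_*^2)=-\tfrac12\Big(1+\frac{\sigma_3}{\alpha z_*}\Big)(a_3-z_*)^2 .$$

This identity shows that a large sublevel set of $V_0$ satisfies (1), that $C_*=\frac12(E_*+z_*^2)\approx6.584$, and that (H1) holds with $L=0$. Maximizing measures lie in the plane $a_3=z_*$, where invariance forces $E=E_*$. So $\Lambda$ is the cycle, and $p_*=\nabla V_0$ on it. The function $g^Tp_*$ is a sinusoid of amplitude $2(\alpha k/\beta)|g|\sqrt{E_*}$, and therefore
$$\Gamma_*=-\frac{4\alpha k}{\pi\beta}\,|g|\sqrt{E_*}\approx-7.27 .$$

By Theorem 3, this coefficient is optimal among all continuous controllers, and it is the limit of $\Gamma_d$. For comparison, [1] reports $C_1=-354$ for a quadratic feedback designed without an amplitude constraint. The peak value of that feedback on the cycle is about $2.9\times10^3$, so the coefficient certified there is about $-0.12$ per unit of amplitude on the cycle.

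### 5.2. Sharpness of Theorem 3

**(H2) cannot be omitted.** Let $\dot x=-x^3+u$ and $\Phi=1-x^2$ on $[-1,1]$. Then $C_*=1$, and (H1) holds with $V_0=0$ and $L=0$. The constant input $u=\epsilon$ has cost $1-\epsilon^{2/3}$. So no lower bound of the form $C_*-O(\epsilon)$ holds.

The other two examples use the following notation for $x\in\mathbb R^3$:
$$r=|x|,\quad q=x_1^2-x_3^2,\quad\rho=x_1^2+x_3^2,\quad Y(x)=(1-r^2)x+(x_2x_3,\,-2x_1x_3,\,x_1x_2).$$
Under $Y$, the unit sphere attracts all nonzero points, and $q$ is conserved on it. The poles $(0,\pm1,0)$ are hyperbolic equilibria with eigenvalues $1,-1,-2$. The set $\Sigma=\{r=1,\ q=0\}$ consists of the poles and four orbits joining them. In both examples $\mathcal D$ is the ball of radius 2 in the state space, which satisfies (1).

**The remainder in (12) need not be $O(\epsilon^{1+a})$ for any $a>0$.** Consider
$$\dot x=Y(x),\qquad\dot x_4=-x_4+x_2^2u,\qquad\Phi=r^2-q^2+x_4 .$$
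For $V_0=r^2/2+x_4$ we have $f\cdot\nabla V_0+\Phi_0-1=-(1-r^2)^2-q^2$. Hence $C_*=1$, and $\Lambda$ consists of the two poles with $x_4=0$. Both assumptions hold, and $\Gamma_*=-1$.

On the periodic orbit $r=1$, $q=\epsilon$, $x_1>0$, write $(x_2,\sqrt2x_3)=\sqrt{1-\epsilon}\,(\cos\vartheta,\sin\vartheta)$. Then
$$\dot\vartheta=\sqrt{2\epsilon+(1-\epsilon)\sin^2\vartheta}.$$
The period is $O(\log(1/\epsilon))$, while the time integral of $\sin^2\vartheta$ over a period is at least $\pi/\sqrt2$. So the average of $x_2^2$ is at most $1-c/\log(1/\epsilon)$ for some $c>0$.

Every continuous controller of amplitude at most $\epsilon$ has a closed-loop trajectory over this orbit. This follows from the Schauder–Tychonoff theorem applied to $x_4\mapsto\int_0^te^{t'-t}x_2^2u\,dt'$ on the set $|x_4|\le\epsilon$. Along that trajectory, the average of $x_4$ is at least $-\epsilon$ times that of $x_2^2$. Therefore
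$$J^*(\epsilon)\ge1-\epsilon+\frac{c\,\epsilon}{\log(1/\epsilon)}-\epsilon^2 .$$
In particular, the optimal cost need not have a second-order expansion, even when an exact polynomial $V_0$ exists.

**Without (H1), polynomial state feedback may give no reduction although $\Gamma_*<0$.** Consider
$$\dot x=Y(x)+(\rho-u)\,(x_2^2x_1,\,-\rho x_2,\,x_2^2x_3),\qquad\Phi=r^2+(\rho-u)x_2^2+\rho-2q^2 .$$
The added field is tangent to spheres, and on $r=1$
$$\dot q=2(\rho-u)x_2^2\,q.\tag{14}$$
On $\Sigma$ we have $\dot x_2=-\rho\,(\pm1+(\rho-u)x_2)$. For small $u$, the invariant measures on $\Sigma$ are thus carried by the poles.

For $u=0$, (14) shows that the only other ergodic measures sit at $(\pm1,0,0)$, $(0,0,\pm1)$ and the origin, where $\Phi_0=0$. So $C_*=1$ and $\Lambda$ consists of the poles, whose linearization is that of $Y$. Hence (H2) holds. At the poles $g=0$ and $\Phi_u=-1$, which gives $\Gamma_*=-1$.

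Now let $u(x)$ be any polynomial feedback of small amplitude. If $u\le0$ at a pole, that equilibrium has cost at least 1. Otherwise, the rate $2(\rho-u)x_2^2$ in (14) has negative mean for every invariant measure on $\Sigma$. Its integral over some fixed time is then uniformly negative along all orbits starting near $\Sigma$. So there is $q_0>0$ such that $q\to0$ on every orbit of the sphere that reaches $|q|<q_0$.

In the connected invariant set $\{r=1,\ q>0,\ x_1>0\}$, consider the points whose orbits reach $q<q_0$ and the points whose orbits reach $q>1/2$. Both sets are open and nonempty. They are disjoint, because $\rho\ge q$ gives $\dot q\ge0$ for $q\ge1/2$. Some forward orbit therefore stays in $q_0\le q\le1/2$.

Along this orbit $\log q$ is bounded, so $(\rho-u)x_2^2$ has average zero by (14). Also $\rho\ge q\ge2q^2$. Its cost is therefore at least $1=C_*$.

## 6. Conclusion

Composing the auxiliary function with a tunable change of coordinates gives a convex small-feedback certificate that contains those of [1, 2] and has no first-order loss. Under the gradient bound (H1), it certifies reductions of the true worst-case cost. When the Mather set is also hyperbolic, the associated SDPs converge to the best first-order coefficient available to any continuous controller.

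The design takes the constant $L$ as an input, and the admissible range of $\epsilon$ depends on the computed polynomials. We have not proved a convergence rate in the degree or tested the SDPs numerically. These questions remain open, as does the optimal rate for Mather sets that are not uniformly hyperbolic.
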